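\documentclass[12pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Minimal Variance for the Maximum Likelihood Estimator of Set Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of distinct elements common to two data streams can be estimated from their maximal hash values. Cohen, Katzir and Yehezkel found a lower bound on the variance of unbiased estimators for this task, and showed that the Maximum Likelihood (ML) estimator attains it asymptotically and improves on three earlier schemes. Their argument inverts the Fisher information matrix and invokes the general efficiency theorem for ML estimators. We give a short, self-contained proof that needs neither. It rests on an exact identity, which writes the error of the ML estimator as a weighted sum of five uncorrelated averages.
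\end{abstract}

\section{Introduction} \label{sec:intro}

A stream that is too long to store is usually summarized by a small sketch. A standard choice is to apply $m$ hash functions to every element and keep the largest value produced by each. Suppose that two streams, with element sets $A$ and $B$, are sketched with the same hash functions. The set intersection estimation problem is to estimate $n=|A\cap B|$ from the two sketches. If the streams are the visitor logs of two web sites, for instance, then $n$ is the size of their shared audience.

The main result of Cohen, Katzir and Yehezkel \cite{CKY} is that the ML estimator of $n$ is optimal. They give an explicit lower bound on the variance of any unbiased estimator, the ML estimator meets this bound as $m\to\infty$, and it outperforms three earlier schemes. We reprove all three statements, as follows:
\begin{enumerate}
\item We solve the likelihood equations for the error of the ML estimator. The resulting identity gives consistency, asymptotic normality and convergence of the variance.
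\item We obtain the lower bound from the limiting weights in this identity and the Cauchy--Schwarz inequality.
\item We compare the ML estimator with the three schemes by using the same weights and the same inequality again.
\end{enumerate}
No second derivative, matrix inversion or general theorem on ML estimation is involved. We use only basic probability: the law of large numbers, the central limit theorem, Slutsky's lemma and the usual rules for passing to the limit in an expectation. The proof also covers disjoint and nested sets, for which the Fisher matrix of \cite{CKY} is undefined.

Section~\ref{sec:related} reviews earlier work and defines the three schemes. Section~\ref{sec:ML} states the theorem and proves the optimality of the ML estimator. Section~\ref{sec:analysis} proves the comparison, and Section~\ref{sec:conclusion} concludes. The Appendix weakens the unbiasedness assumption, and is not needed for the theorem.

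\section{Related Work and Previous Schemes} \label{sec:related}

In \cite[Section~3]{CKY},\footnote{Numbered references to \cite{CKY} follow its arXiv version.} the lower bound is an entry of the inverse of the $3\times3$ Fisher matrix. Its attainment is quoted from general ML theory, and the comparison with the earlier schemes is supported by that theory and by simulations. Before that, Li and K\"onig \cite{LK} applied ML to the case where $|A|$ and $|B|$ are known. Ertl \cite{Ertl17,Ertl21} later developed likelihood-based estimators for pairs of HyperLogLog sketches and SetSketches.

On a logarithmic scale, a pair of maximal hash values has the bivariate exponential distribution of Marshall and Olkin \cite{MO}. ML estimation for this distribution was studied in \cite{BBH,BJ,PS}, and its asymptotic efficiency is classical. The standard route is to check the regularity conditions of the general theorem.

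Several of our ingredients are also classical. Giving a component one rate before the first failure and another after it goes back to Freund \cite{Freund}. The orthogonality in Lemma~\ref{lem:like} is an elementary case of the orthogonality of counting process martingales \cite{Aalen}. Proving a lower bound along a single least favorable line is Stein's idea \cite{Stein}, and along that line we repeat the usual proof of the Cram\'er--Rao inequality. For sketches, Ting \cite{Ting} approximates optimal estimators by weighted combinations of simpler ones, and Kang et al.\ \cite{Kang} relate ML estimators to control variates in exponential families. Our contribution is the proof built on the exact identity of Lemma~\ref{lem:exact}.

The three schemes considered in \cite{CKY} start from estimates $\wt a$, $\wt b$, $\wt u$ of $|A|$, $|B|$, $|A\cup B|$, and from the fraction $\wt\rho$ of positions in which the two sketches agree. Scheme-1 (inclusion-exclusion), Scheme-2 \cite{Beyer} and Scheme-3 \cite{Dasu} return, respectively,
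\begin{equation*}
\wh n_1=\wt a+\wt b-\wt u,\qquad
\wh n_2=\wt\rho\,\wt u,\qquad
\wh n_3=\frac{\wt\rho}{1+\wt\rho}\,(\wt a+\wt b).
\end{equation*}
In \cite{CKY}, the estimate of a cardinality $c$ is taken to be asymptotically $\N(c,c^2/m)$. For a sketch $x^1,\dots,x^m$ we use the standard estimate with exactly this law, $m/\sum_k(-\log x^k)$ \cite{CC}. Other choices are discussed in Section~\ref{sub:remarks}.

\section{The Maximum Likelihood Scheme and Its Optimal Variance} \label{sec:ML}

Let $A$ and $B$ be nonempty finite sets, with sizes denoted as in Table~\ref{table:notations}. As in \cite{CKY}, the hash values $h_k(e)$, for $1\le k\le m$ and $e\in A\cup B$, are independent and uniform on $(0,1)$. An estimator is a measurable function of the maxima $x_A^k=\max_{e\in A}h_k(e)$ and $x_B^k=\max_{e\in B}h_k(e)$.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|} \hline
value & $|A\cap B|$ & $|A\setminus B|$ & $|B\setminus A|$ & $|A|$ & $|B|$ & $|A\cup B|$ \\ \hline
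notation & $n$ & $\alpha$ & $\beta$ & $a$ & $b$ & $u$ \\ \hline
\end{tabular}
\caption{Notations}
\label{table:notations}
\end{table}

Also as in \cite{CKY}, the parameter $\theta=(n,\alpha,\beta)$ ranges over real values, both when the likelihood is maximized and in the definition of an unbiased estimator. (By the Appendix, unbiasedness at integer values is enough.) Put
\begin{equation*}
p=\frac{n}{a^2+\alpha\beta},\qquad q=\frac{n}{b^2+\alpha\beta},\qquad
K=1+\beta p+\alpha q,\qquad V=\frac{nu}{K}.
\end{equation*}
Clearing denominators shows that $V/m$ is the bound of \cite[Corollary~2]{CKY}:
\begin{equation*}
\frac Vm=\frac{nu}{m}\cdot
\frac{(a^2+\alpha\beta)(b^2+\alpha\beta)}
{\alpha n(a^2+\alpha\beta)+\beta n(b^2+\alpha\beta)+(a^2+\alpha\beta)(b^2+\alpha\beta)}.
\end{equation*}

\begin{theorem} \label{thm:main} \
\begin{enumerate}
\item[(a)] As $m\to\infty$, the ML estimator $\wh n$ satisfies $\sqrt m\,(\wh n-n)\to\N(0,V)$ in distribution. Moreover, $\sqrt m\,(\E[\wh n]-n)\to0$ and $m\Var[\wh n]\to V$.\footnote{The ML estimator is unbiased only in this asymptotic sense. When $A=B$, its mean is $nm/(m-1)$.}
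\item[(b)] For every $m$, every unbiased estimator $H$ of $n$ satisfies $\Var[H]\ge V/m$.
\item[(c)] For $i=1,2,3$, $\sqrt m\,(\wh n_i-n)\to\N(0,V_i)$ in distribution, where $V_i\ge V$. The inequality is strict when $n,\alpha,\beta>0$.
\end{enumerate}
\end{theorem}

\subsection{The Likelihood Function} \label{sub:like}

Let $X_k=-\log x_A^k$, $Y_k=-\log x_B^k$ and $M_k=\min(X_k,Y_k)$. We drop the index $k$ when discussing one hash function. Since $-\log h(e)$ is exponential with rate $1$, we may view $A\cap B$, $A\setminus B$ and $B\setminus A$ as independent exponential clocks with rates $n$, $\alpha$ and $\beta$. A clock with rate $0$ never rings. Then $X$ is the first time at which clock $n$ or clock $\alpha$ rings, and $Y$ is the first time at which clock $n$ or clock $\beta$ rings. This description also defines the model for real $\theta$.

To each of the five sizes $c\in\{n,\alpha,\beta,a,b\}$ we attach a frequency $P_c$, a time $T_c$ and a constant $\pi_c$, given in Table~\ref{table:stats}. In a subscript, $c$ is only a label. Sums over $c$ have five terms, and vectors are listed in the order $n,\alpha,\beta,a,b$. We write $T$ for the common value $T_n=T_\alpha=T_\beta$, and define the residuals
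\begin{equation*}
R_c=P_c-c\,T_c .
\end{equation*}

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|c|c|} \hline
$c$ & $n$ & $\alpha$ & $\beta$ & $a$ & $b$ \\ \hline
$P_c$: fraction of $k$ with & $X=Y$ & $X<Y$ & $X>Y$ & $X>Y$ & $X<Y$ \\ \hline
$T_c$: average over $k$ of & $M$ & $M$ & $M$ & $X-M$ & $Y-M$ \\ \hline
$\pi_c$ & $n/u$ & $\alpha/u$ & $\beta/u$ & $\beta/u$ & $\alpha/u$ \\ \hline
\end{tabular}
\caption{The five frequencies and times}
\label{table:stats}
\end{table}

\begin{lemma} \label{lem:like}
The likelihood is $L(\theta)=\prod_c\big(c^{P_c}e^{-cT_c}\big)^m$, where $0^0=1$. The five residuals have mean $0$, are uncorrelated, and satisfy $\Var[R_c]=\pi_c/m$.
\end{lemma}

\begin{proof}
The hash functions are independent, so we may take $m=1$. The time $M$ of the first ring is exponential with rate $u$. Independently of $M$, the clock that rings first is $c\in\{n,\alpha,\beta\}$ with probability $c/u$, and $P_c$ is the indicator of this event. If that clock is $\beta$, then by lack of memory $X-M$ is exponential with rate $a$ and independent of $M$. Otherwise $X-M=0$. The symmetric statement holds for $Y-M$. The densities of the three cases are therefore
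\begin{equation*}
ne^{-uM},\qquad \alpha e^{-uM}\cdot be^{-b(Y-M)},\qquad \beta e^{-uM}\cdot ae^{-a(X-M)},
\end{equation*}
which is the stated likelihood.

For labels $c,d\in\{n,\alpha,\beta\}$ we have $\E[R_c]=c/u-c/u=0$ and
\begin{equation*}
\Cov[R_c,R_d]=\Cov[P_c,P_d]+cd\Var[M]=\E[P_cP_d]-\frac{cd}{u^2}+\frac{cd}{u^2}.
\end{equation*}
This is $\pi_c$ for equal labels and $0$ for different ones. Next, given $M$ and the first clock, $R_a=P_\beta\cdot(1-a(X-M))$ has mean $0$ and second moment $P_\beta$. Hence it has mean $0$ and variance $\beta/u$, and is uncorrelated with $R_n$, $R_\alpha$ and $R_\beta$. The case of $R_b$ is symmetric, and $R_aR_b=0$.
\end{proof}

Write $\ip vw=\sum_c\pi_cv_cw_c$ and $v\cdot R=\sum_cv_cR_c$. By the law of large numbers, almost surely
\begin{equation} \label{eq:lln}
R_c\to0,\qquad T\to\frac1u,\qquad T_a\to\frac{\beta}{ua},\qquad T_b\to\frac{\alpha}{ub}.
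\end{equation}
If random vectors $\wh v$ converge almost surely to a constant vector $v$, then Lemma~\ref{lem:like}, the central limit theorem and Slutsky's lemma give
\begin{equation} \label{eq:clt}
\sqrt m\;\wh v\cdot R\to\N(0,\ip vv).
\end{equation}

Call a vector $w$ \emph{admissible} at $\theta$ if
\begin{equation*}
aw_a=nw_n+\alpha w_\alpha\qquad\text{and}\qquad bw_b=nw_n+\beta w_\beta .
\end{equation*}
For such $w$, multiplying each size $c$ by $1+tw_c$ preserves the relations $a=n+\alpha$ and $b=n+\beta$. It thus defines a parameter $\theta_t$ for all small $|t|$, even if some coordinates of $\theta$ are $0$. Whenever $L(\theta)>0$, Lemma~\ref{lem:like} yields
\begin{equation} \label{eq:ratio}
\Lambda(t):=\frac{L(\theta_t)}{L(\theta)}=\prod_c(1+tw_c)^{mP_c}e^{-tm\,w_ccT_c},
\qquad \Lambda'(0)=m\sum_cw_c(P_c-cT_c).
\end{equation}

\subsection{The Error of the ML Scheme} \label{sub:scheme}

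The function $L$ is continuous on $[0,\infty)^3$, and it tends to $0$ at infinity because $T>0$. Let $\wh\theta=(\wh n,\wh\alpha,\wh\beta)$ be any measurable choice of a maximizer. The ML scheme returns $\wh n$. (In \cite{CKY} the maximum is located numerically as a root of the gradient of $\log L$. Since $\log L$ is concave, such a root is a maximizer.)

Put $\wh a=\wh n+\wh\alpha$ and $\wh b=\wh n+\wh\beta$. Since $P_n+P_\alpha+P_a=1$, having $\wh a=0$ would force $L(\wh\theta)=0$. So $\wh a>0$, likewise $\wh b>0$, and we may define
\begin{align*}
\lambda&=\frac{\wh n}{\wh aT+\wh\alpha T_a}, &
\wh w&=(1,\,-\lambda T_a,\,-\mu T_b,\,\lambda T,\,\mu T),\\
\mu&=\frac{\wh n}{\wh bT+\wh\beta T_b}, &
\wh K&=1+\lambda T_a+\mu T_b .
\end{align*}

\begin{lemma} \label{lem:exact}
For every $m$,
\begin{equation} \label{eq:exact}
\wh n-n=\frac{\wh w\cdot R}{\wh K\,T}
\qquad\text{and}\qquad
|\wh n-n|\le\frac1T\sum_c|R_c| .
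\end{equation}
Moreover, $\wh\theta\to\theta$ almost surely.
\end{lemma}

\begin{proof}
Let $w$ be admissible at $\wh\theta$. At a maximizer the derivative in Eq.~(\ref{eq:ratio}) vanishes, so $\sum_cw_c(P_c-\wh c\,T_c)=0$. Equivalently,
\begin{equation} \label{eq:normal}
w\cdot R=\sum_cw_cT_c\,(\wh c-c).
\end{equation}
The definitions of $\lambda$ and $\mu$ say precisely that $\wh w$ is admissible at $\wh\theta$. Therefore
\begin{align*}
\wh w\cdot R&=T(\wh n-n)+\lambda TT_a\big[(\wh a-a)-(\wh\alpha-\alpha)\big]
+\mu TT_b\big[(\wh b-b)-(\wh\beta-\beta)\big]\\
&=\wh K\,T\,(\wh n-n).
\end{align*}
The first equality is Eq.~(\ref{eq:normal}), and the second holds because both square brackets equal $\wh n-n$. This proves the identity. Since $\lambda T\le\wh n/\wh a\le1$ and similarly $\mu T\le1$, we have $|\wh w_c|\le\wh K$ for every $c$. The inequality follows, and with Eq.~(\ref{eq:lln}) it gives $\wh n\to n$.

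Now let $\gamma=\wh\alpha/\wh a\in[0,1]$. For the admissible vector $(0,1,0,\gamma,0)$, Eq.~(\ref{eq:normal}) reads
\begin{equation*}
R_\alpha+\gamma R_a=(T+\gamma T_a)(\wh\alpha-\alpha)+\gamma T_a(\wh n-n).
\end{equation*}
Hence $\wh\alpha\to\alpha$ by Eq.~(\ref{eq:lln}), and symmetrically $\wh\beta\to\beta$.
\end{proof}

The identity has a simple meaning when $T_a,T_b>0$. It says that $\wh n$ is the average of three natural estimates of $n$, namely $P_n/T$, $P_a/T_a-P_\alpha/T$ and $P_b/T_b-P_\beta/T$, with weights proportional to $1$, $\lambda T_a$ and $\mu T_b$.

\subsection{The Optimal Variance} \label{sub:optimal}

By Lemma~\ref{lem:exact} and Eq.~(\ref{eq:lln}), $\lambda\to uap$ and $\mu\to ubq$ almost surely. Thus $\wh K\to K$ and
\begin{equation*}
\wh w\to w^*:=(1,\,-\beta p,\,-\alpha q,\,ap,\,bq).
\end{equation*}
Because $p(a^2+\alpha\beta)=q(b^2+\alpha\beta)=n$, the vector $w^*$ is admissible at $\theta$, and
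\begin{equation} \label{eq:norm}
\ip{w^*}{w^*}=\frac{n+\beta p^2(a^2+\alpha\beta)+\alpha q^2(b^2+\alpha\beta)}{u}=\frac{nK}{u}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Eqs.~(\ref{eq:exact}), (\ref{eq:clt}) and (\ref{eq:norm}), $\sqrt m\,(\wh n-n)$ converges to a centered normal law with variance $(u/K)^2\cdot nK/u=V$.

Its first two moments converge as well, because its fourth moment stays bounded. Indeed, $R_c$ is an average of $m$ independent copies of a centered variable with finite moments, so $\E[R_c^8]=O(m^{-4})$. Also, $mT$ has the gamma distribution with shape $m$ and rate $u$, so $\E[T^{-8}]=(mu)^8/\prod_{j=1}^8(m-j)=O(1)$ for $m>8$. The inequality in Eq.~(\ref{eq:exact}) and Cauchy--Schwarz now give $\E[(\wh n-n)^4]=O(m^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $n>0$ and $\Var[H]<\infty$. Take $w=w^*$ in Eq.~(\ref{eq:ratio}). Unbiasedness at $\theta_t$ means that $\E[H\Lambda(t)]=n(1+t)$. Differentiating at $t=0$ gives
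\begin{equation} \label{eq:cov}
m\,\E[H\,(w^*\cdot R)]=n.
\end{equation}
To justify this step, let $Q=m\sum_c|w_c^*|\,cT_c$. For $|t|\le\varepsilon$, $|\Lambda'(t)|$ is at most a constant times $(1+Q)e^{\varepsilon Q}$. This bound is square integrable for small $\varepsilon$, since $Q$ has an exponential tail, so dominated convergence applies.

As $w^*\cdot R$ has mean $0$ and variance $nK/(um)$, Eq.~(\ref{eq:cov}) and Cauchy--Schwarz give $n^2\le m\Var[H]\cdot nK/u$. That is, $\Var[H]\ge V/m$.
\end{proof}

\section{An Analysis of the Three Previous Schemes} \label{sec:analysis}

We write the error of each scheme in terms of the same five residuals.

\subsection{Preliminaries}

In the notation of Table~\ref{table:stats}, $\wt a=1/(T+T_a)$, $\wt b=1/(T+T_b)$, $\wt u=1/T$ and $\wt\rho=P_n$. Since $P_n+P_\alpha+P_\beta=1$,
\begin{align}
\wt a-a&=\wt a\,(R_n+R_\alpha+R_a),\nonumber\\
\wt b-b&=\wt b\,(R_n+R_\beta+R_b),\label{eq:card}\\
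\wt u-u&=\wt u\,(R_n+R_\alpha+R_\beta).\nonumber
\end{align}
By Eq.~(\ref{eq:lln}), $(\wt a,\wt b,\wt u,\wt\rho)\to(a,b,u,n/u)$ almost surely.

\subsection{Analysis of Schemes 1--3}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The error $\wh n_1-n$ is the sum of the first two lines of Eq.~(\ref{eq:card}) minus the third. Next, $\wh n_2-n=R_n/T$. Finally, $\wh n_3=(\wt\rho\,\wh n_1+\wh n_2)/(1+\wt\rho)$ is a weighted average of the other two estimators. So Eq.~(\ref{eq:clt}) gives $\sqrt m\,(\wh n_i-n)\to\N(0,V_i)$ with $V_i=\ip{v^i}{v^i}$, where
\begin{equation*}
v^1=(n,-\beta,-\alpha,a,b),\qquad v^2=(u,0,0,0,0),\qquad v^3=\frac{nv^1+uv^2}{n+u}.
\end{equation*}
We have $\ip{v^2}{w^*}=n$ and
\begin{equation*}
\ip{v^1}{w^*}=\frac{n^2+\beta p(a^2+\alpha\beta)+\alpha q(b^2+\alpha\beta)}{u}=n,
\end{equation*}
and hence also $\ip{v^3}{w^*}=n$. Cauchy--Schwarz and Eq.~(\ref{eq:norm}) give $n^2\le V_i\cdot nK/u$. Thus $V_i\ge V$ if $n>0$, and for $n=0$ we have $V=0$.

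When $n,\alpha,\beta>0$, all $\pi_c$ are positive, so equality would make $v^i$ proportional to $w^*$. The ratio $v_a/(av_n)$ equals $n/(a^2+\alpha\beta)$ for $v=w^*$. For $v^1$, $v^2$ and $v^3$ it equals $1/n$, $0$ and $n/(n^2+u^2)$. None of these agrees with the first value, because $n^2<a^2+\alpha\beta\le au<n^2+u^2$.
\end{proof}

\subsection{Remarks on the Comparison} \label{sub:remarks}

The inequality $V_i\ge V$ does not depend on our choice of cardinality estimate. Consider any estimator $G(\bar\psi)$, where $\bar\psi$ is the average of a square integrable vector $\psi(X_k,Y_k)$, $G$ is differentiable, and $G(\E[\psi])=n$ for all $\theta$. Its asymptotic variance is that of its linearization $H=\nabla G\cdot\bar\psi$, with the gradient taken at the true mean of $\psi$. By the chain rule, the mean of $H$ under $\theta_t$ has derivative $n$ at $t=0$. This is all that the proof of part~(b) uses, so $m\Var[H]\ge V$. In particular, the inequality holds for the estimate $m/\sum_k(1-x^k)$ used in the Appendix of \cite{CKY}, once its asymptotic bias of $1$ is subtracted.

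The value $V_2=nu$ agrees with \cite[Theorem~4]{CKY}, but $V_1$ and $V_3$ differ from the expressions in Theorems~3 and~5 there. For $n=\alpha=\beta$ we get
\begin{equation*}
(V,V_1,V_2,V_3)=\left(\tfrac{15}{7},\tfrac{11}{3},3,\tfrac{55}{24}\right)n^2,
\end{equation*}
whereas those two theorems give $\frac{109}{21}n^2$ and $\frac{67}{24}n^2$. The proof of the former applies a covariance of the ML estimates to $\wt a$ and $\wh n_1$ (see \cite[Lemma~8]{CKY}). The proof of the latter treats $\wt\rho$ and $\wt a+\wt b$ as uncorrelated, which in general they are not. The conclusion that the ML scheme is best is unaffected.

\section{Conclusion} \label{sec:conclusion}

The likelihood of two sketches is a product of five factors, and the five corresponding residuals are uncorrelated. The errors of the ML scheme and of the three earlier schemes are all weighted sums of these residuals. The limiting ML weights $w^*$ determine the variance $V$, and Cauchy--Schwarz against $w^*$ shows that neither an unbiased estimator nor any of the three schemes does better.

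\appendix
\section*{Appendix}

The Cram\'er--Rao argument, here and in \cite{CKY}, assumes unbiasedness for real parameters, while actual sets have integer sizes. We show that the weaker assumption is enough. We use one classical fact: a bounded holomorphic function on $\operatorname{Re}z>0$ that vanishes at all positive integers is identically zero. This is the Blaschke condition \cite[Theorem~15.23]{Rudin}, after the substitution $z\mapsto(z-1)/(z+1)$.

\begin{lemma}
If $H$ is unbiased for every pair of nonempty finite sets, then $\Var[H]\ge V/m$ for every such pair.
\end{lemma}

\begin{proof}
Fix an integer $\theta$ at which $\Var[H]<\infty$. It suffices to show that $m\,\E[H\,(w\cdot R)]=nw_n$ for every admissible $w$, since $w=w^*$ then gives Eq.~(\ref{eq:cov}). By linearity, we may assume that $w_d=1$ for one label $d\in\{n,\alpha,\beta\}$ and that $w$ vanishes at the other two. If the size $d$ is $0$, then $w\cdot R=R_d=0$ almost surely and $nw_n=0$, so we are done.

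Otherwise, let $\theta(z)$ be $\theta$ with $z$ added to its coordinate $d$, and let $n(z)$ be the first coordinate of $\theta(z)$. By Lemma~\ref{lem:like}, $L(\theta(z))/L(\theta)$ is a polynomial in $z$, of degree at most $m$ and with bounded coefficients, times $e^{-zW}$ for a random variable $W\ge0$. Hence
\begin{equation*}
f(z)=\frac{\E\big[H\,L(\theta(z))/L(\theta)\big]-n(z)}{(1+z)^m}
\end{equation*}
is bounded and holomorphic on $\operatorname{Re}z>0$. It vanishes at the positive integers by assumption, so it vanishes identically. Setting $z=td$ gives $\E[H\Lambda(t)]=n(1+tw_n)$ for $t\ge0$. The right derivative at $t=0$, justified as in Section~\ref{sub:optimal}, is the required identity.
\end{proof}

\end{document}
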